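\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}^+}
\newcommand{\cl}{\operatorname{cl}}

\title{An Elementary Proof of the Liu--Ozay--Sontag Theorem\\ on Immersions for Systems with Multiple Limit Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koopman methods look for continuous maps that turn a nonlinear system into a linear one. Liu, Ozay, and Sontag found an obstruction: on a path-connected domain with precompact trajectories and countably many omega-limit sets, a continuous immersion into a system with closed basins gives all these sets the same image. Their proof invokes Sierpi\'nski's theorem on partitions of continua. We prove the same statement, under the same hypotheses, by shrinking an interval along a single path. The argument takes three short steps and uses neither continuum theory nor the Baire category theorem. We also show that the closures of the images still agree if precompactness is weakened to nonemptiness of every omega-limit set. For linear targets, we show that the original statement holds on domains that are only connected.
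\end{abstract}

\section{Introduction}

The observables of a nonlinear system evolve linearly \cite{koopman}. When finitely many of them span an invariant space, they define a \emph{linear immersion}, a map that carries trajectories of the system to trajectories of a finite-dimensional linear system. Such a model is most useful if it can tell different long-term behaviors apart.

Liu, Ozay, and Sontag \cite[Theorem 1]{los} proved that this often cannot be done continuously. Suppose that the domain is path-connected, its trajectories are precompact, and its $\omega$-limit sets are countable in number. Then all these sets have the same image under any continuous immersion whose target has closed basins. Linear systems are among such targets. The result is one reason to learn separate Koopman models on separate regions of the state space \cite{shah}.

This paper gives a proof that needs only elementary real analysis. The contributions are as follows.
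\begin{itemize}
\item We prove the theorem with its hypotheses and conclusion unchanged, without quoting a lemma of \cite{los} or a theorem on closed partitions (Section~\ref{sec:main} and Appendix~\ref{app:main}).
\item For linear targets, we relax path-connectedness to connectedness, keeping the other hypotheses (Section~\ref{sec:linear}).
\item For targets with closed basins and path-connected domains, we replace precompactness and countability by one weaker condition. The conclusion is then that the images have the same closure (Section~\ref{sec:noncompact}).
\end{itemize}

\noindent\textbf{Related work:}
The one-to-one case of the theorem appeared in \cite{ifac}. Several isolated equilibria do not by themselves prevent a linearizing embedding \cite{ak}, and a complementary obstruction based on compact attractors is given in \cite{ka}. B\"oger et al.\ \cite{boger} have a short discrete-time argument for linear targets when every trajectory converges to one of finitely many fixed points. It uses continuous dependence of the limit on the initial state of the linear system, whereas the general theorem assumes only that basins are closed.

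The closest work is the proof in \cite[Appendix A]{los}. One lemma there transports limit sets through the immersion, and a second transports their basins. The image of the domain is then decomposed into nonempty, disjoint, relatively closed pieces. The decisive step is a citation of Sierpi\'nski's theorem \cite{sierpinski}: a compact connected Hausdorff space has no countable partition into two or more nonempty closed sets. A further remark extends this to path-connected spaces. The textbook proof of Sierpi\'nski's theorem \cite[Theorem 6.1.27]{engelking} builds nested continua and depends on the theory of components in compact spaces. For an interval, easier proofs are known. Kuba \cite[Proposition 6]{kuba} applies a category argument to the boundaries of the pieces. Gowers \cite{gowers} nests open components of the complements of finitely many pieces, alternating left and right so that the intersection is nonempty.

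We take from \cite{los} the idea of setting closed basins and countability against path-connectedness. Our Step~1 reproves their Lemma~3. Steps~2 and~3 prove the interval case of Sierpi\'nski's theorem by nested intervals, a method that goes back to Cantor \cite{cantor} and is also the method of \cite{gowers}. We claim neither that fact nor that method as new. The simplification comes from working on a path from the outset and maintaining one condition: the two endpoints of a closed interval lead to different limit sets of the target. Taking a single maximum preserves this condition. The basin lemma and the decomposition of the image become unnecessary, and so do continua, boundary sets, components, and alternation.

\medskip
\noindent\textbf{Notation:}
We write $\cl(S)$ for the closure of $S$. Finite sets count as countable. Manifolds are Hausdorff and second countable, hence metrizable. The \emph{level sets} of a map are the preimages of its individual values.

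\section{Preliminaries}

\subsection{Problem Statement}

The setting is that of \cite{los}. Let $\dot x=f(x)$ be a system on a manifold $\mathcal M$, and let $\X\subseteq\mathcal M$ be a nonempty set with the subspace topology. Except in Section~\ref{sec:linear}, $\X$ is path-connected. For $\xi\in\X$, the solution $\varphi(t,\xi)$ is unique, stays in $\X$ for all $t\ge0$, and depends continuously on $\xi$. Its \emph{$\omega$-limit set} is
\[
\omega^+(\xi)=\{p\in\X \mid \varphi(t_k,\xi)\to p \text{ for some sequence } t_k\to\infty\}.
\]
The collection of nonempty $\omega$-limit sets in $\X$ is denoted by $\W$.

The target is a system $\dot z=g(z)$ on a manifold $\Z$, with solutions $\psi(t,z)$. Its limit sets $\omega^+(z)\subseteq\Z$ are defined in the same way.

\begin{definition}
A map $F:\X\to\Z$ is an \emph{immersion} if
\begin{equation}\label{eq:imm}
F(\varphi(t,\xi))=\psi(t,F(\xi))\qquad\text{for all }\xi\in\X,\ t\ge0.
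\end{equation}
It is a \emph{linear immersion} if the target is $\dot z=Az$ on $\mathbb R^m$.
\end{definition}

\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Problem:} Prove from first principles that, under the hypotheses of \cite[Theorem 1]{los}, the image $F(\Omega)$ does not depend on $\Omega\in\W$.}}

\subsection{Technical Definitions}

\begin{definition}
The trajectory from $\xi$ is \emph{precompact in $\X$} if $\{\varphi(t,\xi)\mid t\ge0\}$ has compact closure in $\X$.
\end{definition}

\begin{definition}
The \emph{basin} of a set $\Lambda\subseteq\Z$ is
\[
D^+(\Lambda)=\{z\in\Z\mid\omega^+(z)=\Lambda\}.
\]
The target has \emph{closed basins} if $D^+(\Lambda)$ is closed in $\Z$ for each of its nonempty $\omega$-limit sets $\Lambda$.
\end{definition}

\section{Main Theorem}\label{sec:main}

\begin{theorem}[Liu, Ozay, and Sontag]\label{thm:main}
Let $\X$ be path-connected, and assume that:
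\begin{enumerate}
\item[(T1)] $F:\X\to\Z$ is a continuous immersion whose target has closed basins;
\item[(T2)] every trajectory in $\X$ is precompact in $\X$;
\item[(T3)] $\W$ is countable.
\end{enumerate}
Then $\{F(\Omega)\mid\Omega\in\W\}$ consists of a single set.
\end{theorem}

Appendix~\ref{app:main} contains the complete proof. The idea is to label each point of a path by the image of its limit set. If the ends of an interval have different labels, we can shrink the interval so that it avoids any prescribed label while its ends still have different labels. Avoiding every label in turn would leave a point with no label.

\begin{corollary}[{\cite[Corollary 2]{los}}]
Under the hypotheses of Theorem~\ref{thm:main}, if $\W$ has two or more elements, then $F$ is not one-to-one.
\end{corollary}

\begin{proof}
A one-to-one map gives distinct sets distinct images.
\end{proof}

Two examples show the roles of the nested intervals and of closed basins.

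\begin{example}
Take $\dot x=0$ on $\X=[0,1]$, and let $F$ be the inclusion into $\dot z=0$ on $\mathbb R$. Every point is its own limit set and its own basin. Thus (T1) and (T2) hold, while the conclusion fails. For this system, Theorem~\ref{thm:main} says exactly that $[0,1]$ is uncountable, and our proof becomes the usual nested-interval proof of that fact. The only extra move needed in general is to slide an endpoint to the last point that shares its label.
\end{example}

\begin{example}
Take $\dot x=x(1-x)$ on $\X=[0,1]$, and let $F$ be the inclusion into the same system on $\mathbb R$. The point $0$ has label $\{0\}$, and every other point of $\X$ has label $\{1\}$. An interval whose ends have different labels must contain $0$, so the shrinking step fails. Here (T2) and (T3) hold, but the basin $(0,\infty)$ of $\{1\}$ is not closed.
\end{example}

\begin{remark}
Time enters the proof only through sequences $t_k\to\infty$. The same proof therefore applies to discrete-time systems.
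\end{remark}

\section{Extensions of the Main Theorem}

Neither result in this section is needed for Theorem~\ref{thm:main}.

\subsection{Linear Targets on Connected Domains}\label{sec:linear}

For a linear target, the intermediate value theorem can replace the nested intervals. The argument below extends the continuity argument of \cite{boger} from fixed points to limit sets. Its estimate also appears in the proofs of \cite[Lemma 2 and Corollary 1]{los}.

\begin{proposition}
Let $\X$ be connected, assume (T2) and (T3), and let $F$ be a continuous linear immersion. Then $\{F(\Omega)\mid\Omega\in\W\}$ consists of a single set.
\end{proposition}

\begin{proof}
Let $V$ be the subspace of vectors $v$ for which $e^{At}v$ is bounded on $t\ge0$. By (T2) and \eqref{eq:imm}, $F(\X)\subseteq V$. Expanding in a basis of $V$ gives a constant $M$ with $\|e^{At}v\|\le M\|v\|$ for all $v\in V$ and $t\ge0$.

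Let $v,w\in V$. If $e^{At_k}v\to p$ with $t_k\to\infty$, then a subsequence of $e^{At_k}w$ converges to some $q\in\omega^+(w)$, and $\|p-q\|\le M\|v-w\|$. By symmetry, the nonempty compact sets $\omega^+(v)$ and $\omega^+(w)$ satisfy
\[
d_H(\omega^+(v),\omega^+(w))\le M\|v-w\|,
\]
where $d_H$ is the Hausdorff distance. Hence, for fixed $\xi_0\in\X$, the real function
\[
h(\xi)=d_H\bigl(\omega^+(F(\xi)),\,\omega^+(F(\xi_0))\bigr)
\]
is continuous. Identity \eqref{eq:limit} below uses no connectedness, and together with (T3) it shows that $h(\X)$ is countable. But $h(\X)$ is an interval containing $0$. So $h\equiv0$, and \eqref{eq:limit} gives the conclusion.
\end{proof}

\subsection{Trajectories That Need Not Be Precompact}\label{sec:noncompact}

\begin{theorem}\label{thm:ext}
Let $\X$ be path-connected. Assume (T1) and:
\begin{enumerate}
\item[(T*)] there are states $p_1,p_2,\ldots\in\X$ such that, for every $\xi\in\X$, the set $\omega^+(\xi)$ intersects some $\omega^+(p_n)$.
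\end{enumerate}
Then $\{\cl(F(\Omega))\mid\Omega\in\W\}$ consists of a single set.
\end{theorem}

The proof is in Appendix~\ref{app:ext}. Condition (T*) holds whenever (T3) holds and every $\omega^+(\xi)$ is nonempty. It also permits uncountably many limit sets, provided each meets a member of a fixed countable family of them. Under (T2), each $F(\Omega)$ is compact, so the closures can be dropped.

\section{Conclusion}

On a path-connected domain with precompact trajectories and countably many $\omega$-limit sets, a continuous immersion into a system with closed basins collapses those sets. We proved this with one subsequence argument and one sequence of nested closed intervals. The same intervals give equality of the closures of the images under the weaker condition (T*). For linear targets under (T2) and (T3), connectedness of the domain suffices.

\begin{thebibliography}{99}

\bibitem{ak} P.~Arathoon and M.~D. Kvalheim. Koopman embedding and super-linearization counterexamples with isolated equilibria. arXiv:2306.15126, 2023.

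\bibitem{boger} J.~B\"oger, O.~Bohn Lassen, N.~Zagli, S.~Driscoll, and F.~C. Pereira. Revisiting machine learning for Koopman operator methods. arXiv:2612.06148, 2026.

\bibitem{cantor} G.~Cantor. Ueber eine Eigenschaft des Inbegriffs aller reellen algebraischen Zahlen. \emph{J. Reine Angew. Math.}, 77:258--262, 1874.

\bibitem{engelking} R.~Engelking. \emph{General Topology}. Heldermann, Berlin, 1989.

\bibitem{gowers} W.~T. Gowers. Answer to ``Why are the integers with the cofinite topology not path-connected?'' MathOverflow, 2010. Cited from memory.

\bibitem{koopman} B.~O. Koopman. Hamiltonian systems and transformation in Hilbert space. \emph{Proc. Natl. Acad. Sci. USA}, 17:315--318, 1931.

\bibitem{kuba} G.~Kuba. Counting overweight spaces. arXiv:2006.02880, 2020.

\bibitem{ka} M.~D. Kvalheim and P.~Arathoon. Linearizability of flows by embeddings. arXiv:2305.18288, 2023.

\bibitem{ifac} Z.~Liu, N.~Ozay, and E.~D. Sontag. On the non-existence of immersions for systems with multiple omega-limit sets. \emph{IFAC-PapersOnLine}, 56:60--64, 2023.

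\bibitem{los} Z.~Liu, N.~Ozay, and E.~D. Sontag. Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. \emph{Automatica}, 2025. arXiv:2312.17045.

\bibitem{shah} D.~Shah and J.~Cort\'es. Learning the omega-limit partition from approximate Koopman invariants. arXiv:2610.40977, 2026.

\bibitem{sierpinski} W.~Sierpi\'nski. Un th\'eor\`eme sur les continus. \emph{T\^ohoku Math. J.}, 13:300--303, 1918.

\end{thebibliography}

\appendix

\section{Proof of the Main Theorem}\label{app:main}

\textbf{Step 1: Label a path.}
Let $\xi\in\X$. By (T2), every sequence $t_k\to\infty$ has a subsequence along which $\varphi(t_k,\xi)$ converges in $\X$. By \eqref{eq:imm} and continuity of $F$, whenever $\varphi(t_k,\xi)\to p\in\X$ we have $\psi(t_k,F(\xi))\to F(p)$. Therefore
\begin{equation}\label{eq:limit}
\emptyset\ne F(\omega^+(\xi))=\omega^+(F(\xi)).
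\end{equation}
Here the first fact gives nonemptiness, the second gives $\subseteq$, and the two together give $\supseteq$.

Join any two states by a path $\gamma:[0,1]\to\X$, and put $c(s)=F(\omega^+(\gamma(s)))$. It suffices to prove that $c(0)=c(1)$. By (T3), the values of $c$ can be listed as $\Lambda_1,\Lambda_2,\ldots$, with repetitions allowed. By \eqref{eq:limit} and (T1), each level set
\[
E_n=\{s\mid c(s)=\Lambda_n\}=(F\circ\gamma)^{-1}(D^+(\Lambda_n))
\]
is closed.

\medskip
\noindent\textbf{Step 2: Avoid one label.}
Call $[a,b]\subseteq[0,1]$ \emph{split} if $c(a)\ne c(b)$. We claim that, for each $n$, every split interval $[a,b]$ contains a split interval disjoint from $E_n$.

At least one endpoint lies outside $E_n$, and by symmetry we may assume that $a$ does. Let
\[
a'=\max\{s\in[a,b]\mid c(s)=c(a)\},
\]
which exists because level sets are closed. Then $a'<b$ and $a'\notin E_n$. Since $E_n$ is closed, $[a',b']$ is disjoint from $E_n$ for some $b'\in(a',b]$. This interval is split, by the maximality of $a'$.

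\medskip
\noindent\textbf{Step 3: Avoid every label.}
If $[0,1]$ were split, Step~2 would give split intervals $I_1\supseteq I_2\supseteq\cdots$ with $I_n\cap E_n=\emptyset$. These nonempty compact intervals have a common point, and it lies in no $E_n$. But the sets $E_n$ cover $[0,1]$. Hence $c(0)=c(1)$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:ext}}\label{app:ext}

Put $L(\xi)=\omega^+(F(\xi))$. By \eqref{eq:imm} and continuity, $F(\omega^+(\xi))\subseteq L(\xi)$, so $L(\xi)$ is nonempty by (T*). The level sets of $L$ are thus preimages under $F$ of basins of nonempty limit sets. By (T1), they are closed in $\X$.

Shifting time does not change a limit set, so $L$ is constant on each trajectory. Since its level sets are closed,
\begin{equation}\label{eq:closure}
L(p)=L(\xi)\qquad\text{for all }p\in\omega^+(\xi).
\end{equation}
Given $\xi$, condition (T*) provides an index $n$ and a point $p\in\omega^+(\xi)\cap\omega^+(p_n)$. Then $L(\xi)=L(p)=L(p_n)$ by \eqref{eq:closure}. Hence $L$ takes countably many values.

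Steps~2 and~3 of Appendix~\ref{app:main} use only that $c$ has countably many values and closed level sets. They therefore apply to $c=L\circ\gamma$ for every path $\gamma$, and show that $L$ has a single value $\Lambda$.

By (T*), $\W$ is nonempty. Let $\Omega=\omega^+(\xi)\in\W$, and pick $p\in\Omega$ and $t_k\to\infty$ with $\varphi(t_k,\xi)\to p$. For every $t\ge0$, continuous dependence gives
\[
\varphi(t,p)=\lim_{k\to\infty}\varphi(t+t_k,\xi)\in\Omega.
\]
By \eqref{eq:imm}, the trajectory of $F(p)$ stays in $F(\Omega)$. Consequently,
\[
\Lambda=\omega^+(F(p))\subseteq\cl(F(\Omega))\subseteq\Lambda.
\]
The last inclusion holds because $F(\Omega)\subseteq L(\xi)=\Lambda$ and $\omega$-limit sets are closed. Thus $\cl(F(\Omega))=\Lambda$ for every $\Omega\in\W$. \hfill$\Box$

\end{document}
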